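# Sparse Regression on an Arbitrary Predictor Graph: Minimax Rates without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph guided regression is often motivated by the identity $\beta^0=\Omega c$, where $\Omega$ is the precision matrix of the predictors and $c$ is their marginal covariance with the response. Existing theory uses this identity only to restrict the support of $\beta^0$. In this paper, we determine the minimax prediction risk of the model itself, for Gaussian predictors on every given graph and with no eigenvalue condition.

If $c$ has at most $k$ nonzero entries and the signal-to-noise ratio is at most $r$, the risk is of order $\sigma^2(k\log p+\nu)/n$. Here $\nu$ is the size of the largest neighborhood of at most $k$ nodes forming at most $r$ connected pieces. This can be polynomially smaller than the risk of least squares on the true support: on some graphs, order $\sqrt s\log p$ observations suffice for $s$ nonzero coefficients. Over graphs of degree $d$ and designs with condition number $\kappa$, the worst-case value of the term $\nu$ becomes $d\min(k,\kappa r)$.

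The rate without eigenvalue conditions can be attained in time $(kd)^{O(k)}np$. Attaining it in polynomial time, even for $d=3$, would give a nearly optimal polynomial time method for sparse regression with an arbitrary Gaussian design.

**Keywords:** Gaussian graphical model; Marginal sparsity; Minimax risk; Prediction; Sparse regression

## 1 Introduction

Sparse linear regression is a basic tool for high dimensional data. With $s$ nonzero coefficients among $p$, best subset selection has prediction error of order at most $\sigma^2s\log p/n$. For Gaussian predictors this holds for every covariance matrix, and independent predictors are essentially the worst case (Verzelen (2012)). The Lasso (Tibshirani (1996)) reaches the same rate under restricted eigenvalue conditions. Information about the support can remove the logarithm (Huang et al. (2011)). The usual benchmark is therefore $\sigma^2s/n$, the error of least squares on the true support.

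In many applications, a graph on the predictors is also available. Li and Li (2008) used it to smooth the coefficients along edges. Yu and Liu (2016) started instead from $\beta^0=\Omega c$. If only $k$ predictors are marginally correlated with the response, then $\beta^0$ is a sum of $k$ vectors, each supported on one neighborhood of the graph. Their SRIG method applies the latent group Lasso (Obozinski et al. (2011)) to these neighborhoods. Stephenson et al. (2019) and He et al. (2026) added sparsity within neighborhoods. For neighborhoods of size about $d$, the bounds for these methods are at best of order $\sigma^2k(d+\log p)/n$. They require a restricted eigenvalue condition, and they require every neighbor of a relevant predictor to be relevant.

The product of a precision matrix and a sparse vector also appears in detection and classification (Hall and Jin (2010); Cai and Liu (2011); Fan et al. (2013)), where the two factors can be estimated separately. The spectral norm rate of Cai et al. (2016) leads to the error $(k+d^2)\log p/n$ under boundedness conditions on $\Omega$. When $k$ and $d$ are comparable, this is no better than the Lasso. Kelner et al. (2021) removed eigenvalue conditions for efficient algorithms on graphs of small treewidth. Their model is ordinary sparsity, so their bounds are at least $\sigma^2s/n$.

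In this paper, we find the best possible accuracy in the model that motivates SRIG. The answer is an explicit graph quantity, valid up to universal constants for every graph and every signal-to-noise ratio. It shows that $\sigma^2s/n$ is not the right benchmark. At signal-to-noise ratio $r$, only $r$ connected pieces of the support of $c$ contribute their neighborhood sizes to the risk. The other coefficients can be learned from the design matrix. It also shows that collinearity can make prediction harder for every estimator, which does not happen under ordinary sparsity. We complement these results with an algorithm whose cost is linear in $np$ for fixed $k$ and $d$, and with a reduction that explains its exponential dependence on $k$.

Section 2 introduces the model and the estimator. Section 3 discusses computation, Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the supplementary materials at the end.

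## 2 Motivation and Methodology

Let $G$ be a given graph on $\{1,\ldots,p\}$, and consider

$$Y=X\beta^0+\epsilon \tag{1}$$

under the following conditions.

**(C1)** The $n$ rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The error $\epsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$, is independent of $X$.

**(C2)** The unknown matrix $\Omega=\Sigma^{-1}$ has $\omega_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$.

Edges may carry zero entries, so any supergraph of the true graph is allowed. We write $\langle u,v\rangle_\Sigma=u^T\Sigma v$. The loss is the excess prediction error $\|\hat\beta-\beta^0\|_\Sigma^2$, and "dist" always refers to this norm.

For a node set $A$, let $\mathcal N_A$ consist of $A$ and its neighbors, and let $\partial A=\mathcal N_A\setminus A$. Let $\mathbb R^A$ denote the vectors supported on $A$.

The marginal covariance vector is $c=\Sigma\beta^0$. Let $c_B$ agree with $c$ on $B$ and vanish elsewhere, and put $V^B=\Omega c_B$. For $B=\{i\}$, this is the $i$th latent part of Yu and Liu (2016). It has two properties:

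$$V^B\in\mathbb R^{\mathcal N_B},\qquad \langle V^B,u\rangle_\Sigma=c_B^Tu=0\quad\text{whenever }u\text{ vanishes on }B. \tag{2}$$

SRIG uses the first property. The second says that $V^B$ is a combination of the population residuals from regressing $X_B$ on $X_{\partial B}$. These residuals can be estimated without the response, which leaves only $|B|$ free coefficients.

Fix integers $1\le\ell\le k$ and $r\ge1$. A family $\mathcal B$ of disjoint node sets, called blocks, is *admissible* if each block is connected, each has at most $\ell$ nodes, and their total size is at most $k$.

**(C3)** The support of $c$ is covered by an admissible family $\mathcal B$ such that

$$\Big\|\sum_{B\in\mathcal A}V^B\Big\|_\Sigma^2\le r\sigma^2\quad\text{for every }\mathcal A\subseteq\mathcal B. \tag{3}$$

Let $\mathcal P(G;k,\ell,r)$ be the class of models satisfying (C1)–(C3). Two cases are of particular interest.

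- **No condition on the design.** The class $\mathcal P(G;k,k,r)$ consists exactly of the models satisfying (C1) and (C2) with $\|c\|_0\le k$ and $\|\beta^0\|_\Sigma^2\le r\sigma^2$. To see this, take the connected components of the support of $c$ as blocks. Their parts are orthogonal, since $\langle V^B,V^{B'}\rangle_\Sigma=c_B^T\Omega c_{B'}=0$.
- **Bounded condition number.** If such a model has $\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)\le\kappa$, it belongs to $\mathcal P(G;k,1,\lceil\kappa r\rceil)$. Indeed, $c_A^T\Omega c_A\le\kappa\,c^T\Omega c$ for every $A$.

The rate will be expressed through

$$\nu(k,\ell,r)=\max\big\{|\mathcal N_{\cup\mathcal B}|:\ \mathcal B\text{ admissible with at most }r\text{ blocks}\big\},$$

$$D(k,\ell,r)=k\log p+\nu(k,\ell,r).$$

We drop the arguments when they are clear. Throughout, $k\le\sqrt p$ and $p$ exceeds a universal constant. The letter $C$ denotes positive universal constants, and $\asymp$ denotes equality up to such constants.

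We call the following estimator Regression on Neighborhood Residuals (RNR). It splits the sample into three equal parts.

> **RNR Method**
>
> **Step 1.** On the first part, compute the residual spaces
> $$\hat{\mathcal Z}_B=\{v\in\mathbb R^{\mathcal N_B}:X_{\partial B}^TXv=0\}.$$
> For an admissible $\mathcal B$, define the union of subspaces
> $$\mathcal M_r(\mathcal B)=\bigcup_{\mathcal B'\subseteq\mathcal B,\ |\mathcal B'|\le r}\Big(\sum_{B\in\mathcal B}\hat{\mathcal Z}_B+\mathbb R^{\mathcal N_{\cup\mathcal B'}}\Big).$$
>
> **Step 2.** On the second part, for each triple with $\ell,r\le k\le\sqrt p$, compute the least squares fit $\hat\beta_{k,\ell,r}$ over the union of $\mathcal M_r(\mathcal B)$ for all admissible $\mathcal B$.
>
> **Step 3.** On the third part, compute the least squares fit $\hat\beta$ over the union of the lines spanned by the vectors $\hat\beta_{k,\ell,r}$.

Thus at most $r$ blocks have their entire neighborhoods refitted, and the others enter only through estimated residuals. The method needs no knowledge of $k$, $\ell$, $r$ or $\sigma$.

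## 3 Computation

Direct enumeration in Step 2 examines $p^{O(k)}$ subspaces. For the class $\mathcal P(G;k,k,r)$, the dimension can be removed from the base of this exponential.

Let $d\ge2$ bound the degrees of $G$. For a connected set $A$, let $H_A$ be the orthogonal projection onto the span of the sample residuals from regressing the columns of $X_A$ on $X_{\partial A}$.

> **Branching Algorithm**
>
> **Input.** The integers $k$ and $r$. Split the sample into four equal parts, and use the first to build the sets $\mathcal M_r(\cdot)$. Start by visiting the empty family, for which $\mathcal M_r=\{0\}$.
>
> **Visit $\mathcal B$.**
> 1. On the second part, compute the least squares fit $\tilde\beta$ over $\mathcal M_r(\mathcal B)$.
> 2. On the third part, give the score $\|H_A(Y-X\tilde\beta)\|_2$ to every connected set $A$ that is disjoint from $\cup\mathcal B$ and has $|A|\le k-|\cup\mathcal B|$.
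> 3. For each size $m$, and each $A$ among the $kd^{2m}$ highest scoring sets of size $m$, visit $\mathcal B\cup\{A\}$.
>
> **Output.** The least squares fit, on the fourth part, over the union of $\mathcal M_r(\mathcal B)$ for all visited $\mathcal B$.

A connected set of size $m$ can be traced from any of its nodes by a walk of length $2m-2$. Hence each node lies in at most $d^{2m-2}$ such sets. There are $2^k$ sequences of block sizes with total at most $k$, so there are at most $(2kd^2)^k$ visits. Each visit solves at most $2^k+pkd^{2k}$ least squares problems, each with $O(kd)$ columns. The total cost is $(kd)^{O(k)}np$ arithmetic operations.

The closest algorithm we know is that of Kelner et al. (2021, Appendix D), for ordinary sparsity and a sparse *covariance* matrix. It has a similar exponential cost and error of order $\sigma^2k^2\log p/n$.

## 4 Theoretical Properties

### 4.1 Finite Sample Bounds

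Step 1 runs many regressions on the same data. Their regressors may overlap or be nearly collinear, and the response of one may be a regressor in another. The following proposition shows that their errors accumulate, up to a constant, no faster than independent errors would.

**Proposition 1.** *Suppose (C1)–(C3) hold with the family $\mathcal B$, and $n\ge C\nu$. Then*

$$E\,\mathrm{dist}^2\big(\Omega c,\mathcal M_r(\mathcal B)\big)\le C\sigma^2\nu/n.$$

This yields an oracle inequality in which $\beta^0$ is arbitrary.

**Theorem 1.** *Suppose (C1) and (C2) hold. Let $\bar c$ be any fixed vector that satisfies (C3) in place of $c$, with parameters $(k,\ell,r)$. If $n\ge CD(k,\ell,r)$, then with probability at least $0.9$ the RNR estimator satisfies*

$$\|\hat\beta-\beta^0\|_\Sigma^2\le C\|\beta^0-\Omega\bar c\|_\Sigma^2+C\,\frac{\sigma^2D(k,\ell,r)}{n}.$$

**Remark 1.** Exact marginal sparsity is not needed. For $|S|\le k$, the space $\Omega\mathbb R^S$ is the $\Sigma$-orthogonal complement of $\mathbb R^{S^c}$. Take $\Omega\bar c$ to be the projection of $\beta^0$ on it, with $\ell=k$ and $r\ge\|\beta^0\|_\Sigma^2/\sigma^2$. Then $\|\beta^0-\Omega\bar c\|_\Sigma^2$ is the variance of the response explained by the predictors outside $S$ alone.

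### 4.2 Minimax Rates

For a class $\mathcal P$, let $\mathcal R_n(\mathcal P)$ be the infimum of the numbers $\delta$ such that some estimator has loss at most $\delta$ with probability at least $0.9$ under every member of $\mathcal P$. The estimator may use $\sigma$ and all parameters of the class. Our main result is the following.

**Theorem 2.** *For every graph $G$, all $k,\ell,r$, and every $n\ge CD(k,\ell,r)$,*

$$\mathcal R_n\big(\mathcal P(G;k,\ell,r)\big)\asymp\frac{\sigma^2}{n}\big\{k\log p+\nu(k,\ell,r)\big\}. \tag{4}$$

*For every $n\geq 1$, the left side is at least $C^{-1}\sigma^2\min(1,D/n)$.*

**Remark 2.** Theorem 2 also determines the sample size. For small $\delta$, loss $\delta\sigma^2$ is achievable if and only if $n$ is at least of order $D/\delta$.

The table gives two examples with degree $d\geq 2$ and $k(d+1)\le p$. They are the block diagonal and banded structures considered in the simulations of Yu and Liu (2016).

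| Graph | Order of $\nu(k,\ell,r)$ | Order of the largest support of $\beta^0$ |
|---|---|---|
| Disjoint cliques of size $d+1$ | $d\min(k,r)$ | $kd$ |
| Band graph with bandwidth $d/2$ | $d\min(k,\ell r)$ | $kd$ |

For cliques, each block lies within one clique. For the band graph, take nodes spaced $d/2$ apart and cut them into runs of length $\ell$. Thus two graphs with the same degree can have polynomially different risks.

The next theorem describes the effect of conditioning. Let $\mathcal P_\kappa(G;k,r)$ consist of the members of $\mathcal P(G;k,k,r)$ with condition number at most $\kappa$.

**Theorem 3.** *Let $\kappa\ge3$.*

*(a) For every graph $G$ and every $n\ge CD(k,1,\lceil\kappa r\rceil)$,*

$$\frac{\sigma^2D(k,1,r)}{Cn}\le\mathcal R_n\big(\mathcal P_\kappa(G;k,r)\big)\le\frac{C\sigma^2D(k,1,\lceil\kappa r\rceil)}{n}.$$

*The two sides differ by a factor of at most $C\kappa$.*

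*(b) Let $d\ge4$ and $k(d+1)\le p$. Put $D_\kappa=k\log p+d\min(k,\kappa r)$. If $n\ge CD_\kappa$, then*

$$\max_{G:\ \text{degrees at most }d}\mathcal R_n\big(\mathcal P_\kappa(G;k,r)\big)\asymp\sigma^2D_\kappa/n.$$

**Remark 3.** The constants in (b) do not depend on $\kappa$. The graph term therefore grows linearly in the condition number until it reaches $kd$. This loss is statistical, and no amount of computation removes it.

### 4.3 Connections with Existing Methods

Least squares on a known support of size $s$ has expected loss $\sigma^2s/(n-s-1)$ for $n>s+1$. The next proposition shows that guarantees based only on the support cannot do better, and that SRIG has the same limitation within the model.

**Proposition 2.** *(a) Let $\Sigma=I$, and let $J$ be a known set with $|J|\ge32$. For every estimator, there is a $\beta^0\in\mathbb R^J$ with $\|\beta^0\|_2\le\sigma$ for which the loss is at least $C^{-1}\sigma^2\min(1,|J|/n)$ with probability at least $1/2$.*

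*(b) Let $G$ consist of at least $k$ disjoint cliques of size $d+1$, with $kd\ge32$. Fix any nonrandom weights and tuning parameter. For some member of $\mathcal P(G;k,1,1)$, the minimum norm SRIG solution has loss at least $C^{-1}\sigma^2\min(1,kd/n)$ with probability at least $1/2$.*

**Remark 4.** Take this graph with $k=d$ and $r=1$. The coefficient vector may have $s\asymp k^2$ nonzero entries. In the worst case, SRIG with fixed weights and least squares on the true support both need order $s$ observations. RNR needs order $\sqrt s\log p$, whatever the covariance within the cliques.

### 4.4 Computational Guarantees and Limits

**Theorem 4.** *For every graph $G$, every member of $\mathcal P(G;k,k,r)$ and every $n\ge CD(k,k,r)$, the output of the branching algorithm has loss at most $C\sigma^2D(k,k,r)/n$ with probability at least $0.9$.*

To examine the dependence of the running time on $k$, consider ordinary sparse regression with no graph. We observe $n$ independent copies of

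$$w\sim N(0,\Gamma),\qquad y=w^Tb+e,\qquad e\sim N(0,1), \tag{5}$$

where $e$ is independent of $w$, the vector $b\in\mathbb R^q$ has at most $s$ nonzero entries, and $\Gamma$ is unknown. Let $K$ be a known integer that bounds $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and $\|b\|_\infty$. It may be arbitrarily large.

**Theorem 5.** *Let $q=2^h$ be large and let $k=s(h+1)\le q$. There are an explicit graph $G_q$, with degrees at most three and at most $3q^2$ nodes, and an integer $r$ with $\log r\le C\log q\log(nqK)$, such that the following holds.*

*Any estimator attaining (4) on $\mathcal P(G_q;k,k,r)$ yields an estimator for (5), using one call and $O(nq^2)$ further arithmetic operations and Gaussian draws. For $n\ge Cs\log^2q$, this estimator satisfies*

$$\|\hat b-b\|_\Gamma^2\le Cs\log^2q/n$$

*with probability at least $0.8$.*

**Remark 5.** Buhai et al. (2024) and Kelner et al. (2024) give evidence that polynomial time methods for general Gaussian designs need roughly $s^2$ observations. If this is so for (5), then (4) cannot be attained in polynomial time even at degree three. Likewise, time $2^{o(k)}$ would give time $q^{o(s)}$ for (5), up to polynomial factors. Theorem 5 is unconditional, while these hardness conclusions are conditional.

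## 5 Conclusion

We have determined the minimax prediction risk of regression with sparse marginal covariances on every given Gaussian predictor graph. The design matrix carries information about the values of the coefficients as well as their support. Using it can give polynomial gains over least squares on the true support. The size of the gain depends on the graph, the signal-to-noise ratio and the collinearity.

Our results require Gaussian predictors and a known supergraph of the true graph. The reduction in Theorem 5 uses a very large signal-to-noise ratio. Whether (4) can be attained in polynomial time on every graph when $r$ is bounded remains open.

## Supplementary Materials: Proofs

In the upper bounds, $n$ denotes the size of one part of the sample. This changes only the constants.

### S.1 Least squares over many subspaces

**Lemma 1.** *Assume (C1). Let $\mathcal V$ be a union of $M$ fixed subspaces of dimension at most $m$. Let $t\ge1$ and $n\ge C(m+\log M+t)$. With probability at least $1-3e^{-t}$, any least squares fit $\hat\beta$ over $\mathcal V$ satisfies*

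$$\|\hat\beta-\beta^0\|_\Sigma^2\le C\,\mathrm{dist}^2(\beta^0,\mathcal V)+C\sigma^2(m+\log M+t)/n.$$

*Proof.* Let $\bar\beta$ be a point of $\mathcal V$ nearest to $\beta^0$. Enlarge each subspace by $\beta^0$ and $\bar\beta$, obtaining $\mathcal U_1,\ldots,\mathcal U_M$.

We use two standard bounds. The singular values of an $n\times a$ standard Gaussian matrix lie within $\sqrt a+\sqrt{2u}$ of $\sqrt n$ with probability at least $1-2e^{-u}$ (Davidson and Szarek (2001)). Also, $\chi_a^2\le2a+3u$ with probability at least $1-e^{-u}$ (Laurent and Massart (2000)).

Take $u=t+\log M$, and let $P_j$ project onto $X\mathcal U_j$. With probability at least $1-3e^{-t}$, for all $j$ and all $v\in\mathcal U_j$,

$$\tfrac12\sqrt n\|v\|_\Sigma\le\|Xv\|_2\le2\sqrt n\|v\|_\Sigma,\qquad \|P_j\epsilon\|_2^2\le C\sigma^2(m+u).$$

If $\hat\beta\in\mathcal U_j$, optimality gives $\|P_j\epsilon-X(\hat\beta-\beta^0)\|_2\le\|P_j\epsilon-X(\bar\beta-\beta^0)\|_2$. Therefore

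$$\|X(\hat\beta-\beta^0)\|_2\le\|X(\bar\beta-\beta^0)\|_2+2\|P_j\epsilon\|_2,$$

and the claim follows. ∎

### S.2 Proof of Proposition 1

We use three published facts.

**(F1)** If $\Lambda$ is positive semidefinite, there is a diagonal matrix $\Delta\succeq\Lambda$ with $\operatorname{tr}\Delta\le\frac\pi2\max_{z_i=\pm1}z^T\Lambda z$. This is the semidefinite dual form of the $\pi/2$ theorem (Nesterov (1998)).

**(F2)** Let $g$ be a standard Gaussian vector. If a weakly differentiable vector field $U$ and its Jacobian $\nabla U$ are square integrable under the law of $g$, then

$$E\{\langle g,U(g)\rangle-\operatorname{div}U(g)\}^2\le E\|U(g)\|_2^2+E\|\nabla U(g)\|_F^2.$$

See Nualart (2006, Proposition 1.3.1) or Bellec and Zhang (2021).

**(F3)** Let $\varsigma$ be the smallest singular value of an $n\times b$ standard Gaussian matrix with $n-b\ge4$. For $t\ge1$,

$$P\{\varsigma^{-1}\ge te\sqrt n/(n-b+1)\}\le t^{-(n-b)}$$

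(Halko et al. (2011, Proposition 10.4)). In particular, $E\varsigma^{-4}\le C/n^2$ when $b\le n/2$ and $n\ge C$.

*Step 1: choice of the refitted blocks.* Start with $F=\emptyset$. Repeat the following $r$ times: choose $B\in\mathcal B$ maximizing $|\mathcal N_B\setminus F|$, and add $\mathcal N_B$ to $F$. Let $\mathcal B'$ be the set of chosen blocks.

The final set satisfies $|F|\le\nu$. For any $B\in\mathcal B$, each of the $r$ increments is at least the final value of $|\mathcal N_B\setminus F|$. Hence

$$|\partial B\setminus F|\le\nu/r\quad\text{for all }B\in\mathcal B. \tag{6}$$

Since $|\partial B|\le\nu\le n/2$, we may define

$$\delta_B=(X_{\partial B}^TX_{\partial B})^{-1}X_{\partial B}^TXV^B\in\mathbb R^{\partial B},$$

with $\delta_B=0$ if $\partial B$ is empty. Then $V^B-\delta_B\in\hat{\mathcal Z}_B$. Let $\Pi$ be the $\Sigma$-orthogonal projection onto the $\Sigma$-orthogonal complement of $\mathbb R^F$. Since $\Omega c=\sum_BV^B$,

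$$\mathrm{dist}\big(\Omega c,\mathcal M_r(\mathcal B)\big)\le\Big\|\Pi\sum_B\delta_B\Big\|_\Sigma. \tag{7}$$

*Step 2: weights for the blocks.* Put $f_B=\Sigma^{1/2}V^B$. A signed sum of the $f_B$ is a difference of two partial sums, so by (3) its squared norm is at most $4r\sigma^2$. Applying (F1) to their Gram matrix gives numbers $a_B$ with

$$\sum_Ba_B^2\le2\pi r\sigma^2,\qquad \Big\|\sum_Bz_Bf_B\Big\|_2^2\le\sum_Ba_B^2z_B^2\quad\text{for all real }z_B. \tag{8}$$

*Step 3: one coordinate of the error.* Write $X=Z\Sigma^{1/2}$, where $Z$ is a standard Gaussian matrix. Let the columns of $Q_B$ be a $\Sigma$-orthonormal basis of $\mathbb R^{\partial B}$. Then $W_B=Z\Sigma^{1/2}Q_B$ is standard Gaussian, and $\delta_B=Q_B(W_B^TW_B)^{-1}W_B^TZf_B$.

Fix $u\in\mathbb R^p$ and put

$$h_B=Q_B^T\Sigma u,\qquad w_B=W_B(W_B^TW_B)^{-1}h_B,\qquad U(Z)=\sum_Bw_Bf_B^T.$$

Then $\langle u,\sum_B\delta_B\rangle_\Sigma=\langle Z,U(Z)\rangle$ in the Frobenius inner product.

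The divergence of $w_Bf_B^T$ is the sum, over rows $i$, of the derivative of $(w_B)_i$ in the direction $e_if_B^T$. By (2), $f_B^T\Sigma^{1/2}Q_B=0$, so moving $Z$ in this direction leaves $W_B$ unchanged. Hence $\operatorname{div}U=0$.

Apply (8) to each row of $U$ and to each row of each partial derivative of $U$. This gives

$$\|U\|_F^2+\|\nabla U\|_F^2\le\sum_Ba_B^2\big(\|w_B\|_2^2+\|\nabla w_B\|_F^2\big). \tag{9}$$

The columns of $\Sigma^{1/2}Q_B$ are orthonormal, so $\|\nabla w_B\|_F$ may be computed with respect to $W_B$. Drop the index $B$. Let $b=|\partial B|$, let $P$ project onto the range of $W$, and let $\varsigma$ be the smallest singular value of $W$. Then $\|w\|_2\le\|h\|_2/\varsigma$, and

$$dw=(I-P)\,dW\,(W^TW)^{-1}h-W(W^TW)^{-1}\,dW^Tw.$$

The two terms take values in orthogonal subspaces. Therefore

$$\|\nabla w\|_F^2=(n-b)\|(W^TW)^{-1}h\|_2^2+\operatorname{tr}\{(W^TW)^{-1}\}\|w\|_2^2\le n\varsigma^{-4}\|h\|_2^2.$$

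By (F3), $E(\|w\|_2^2+\|\nabla w\|_F^2)\le C\|h\|_2^2/n$.

The field $U$ is smooth outside an algebraic set of codimension at least two, which almost every coordinate line avoids. Together with the moment bound, this shows that $U$ is weakly differentiable. Now (F2) and (9) give

$$E\Big\langle u,\sum_B\delta_B\Big\rangle_\Sigma^2\le\frac Cn\sum_Ba_B^2\|Q_B^T\Sigma u\|_2^2. \tag{10}$$

*Step 4: summation.* Sum (10) over a $\Sigma$-orthonormal basis of the range of $\Pi$. For each $B$, the sum of $\|Q_B^T\Sigma u\|_2^2$ is the squared Hilbert–Schmidt norm of $\Pi$ restricted to $\mathbb R^{\partial B}$. This restriction is a contraction of rank at most $|\partial B\setminus F|$. By (6) and (8),

$$E\Big\|\Pi\sum_B\delta_B\Big\|_\Sigma^2\le\frac Cn\cdot2\pi r\sigma^2\cdot\frac\nu r.$$

Together with (7), this proves the proposition. ∎

### S.3 Proof of Theorem 1

An admissible family has at most $k$ blocks, so $\mathcal M_r=\mathcal M_{\min(r,k)}$. Consider the fit in Step 2 for the triple $(k,\ell,\min(r,k))$.

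Almost surely $\dim\hat{\mathcal Z}_B=|B|$, so each subspace has dimension at most $k+\nu$. A subspace is specified by a set of at most $k$ nodes, a partition of that set, and a subfamily of the partition. The number of subspaces is thus at most $(ep/k)^kk^k2^k=(2ep)^k$.

Step 1 does not use the response, so Proposition 1 applies to $\bar c$. By Markov's inequality, with probability at least $0.98$ one of the subspaces lies within squared distance $C\sigma^2\nu/n$ of $\Omega\bar c$. Lemma 1 with $t=5$, applied conditionally on the first part, gives the stated bound for this fit.

Step 3 uses at most $p^{3/2}$ lines. A second application of Lemma 1 with $t=5$ costs a constant factor and an additional $C\sigma^2\log p/n$. The total failure probability is at most $0.02+6e^{-5}<0.1$. ∎

### S.4 Proofs of Theorems 2 and 3 and Proposition 2

We use Fano's inequality in the following form (Tsybakov (2009)). Suppose $M\ge16$ models have pairwise Kullback–Leibler (KL) divergences at most $\frac14\log M$, and parameters at least $2\delta$ apart in a fixed norm. Then every estimator has error at least $\delta$ with probability at least $1/2$ under one of them.

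We also use the Varshamov–Gilbert bound. For $m\ge8$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ points at pairwise Hamming distance at least $m/8$. Below, $\varepsilon>0$ is a sufficiently small constant.

**The term $k\log p$.** There are $M$ binary vectors $z$ with $k$ ones and pairwise Hamming distance at least $k/2$, where $\log M\ge\frac k8\log(1+\frac p{2k})$ (Rigollet and Hütter (2023, Lemma 4.14)). Since $k\le\sqrt p$, we have $\log M\ge C^{-1}k\log p$.

Take $\Omega=I$ and $c=\beta^0=\alpha z$, with $\alpha^2=\varepsilon\sigma^2\min(\log p/n,1/k)$. These models satisfy (C3) with singleton blocks and $r=1$. Their pairwise divergences are at most $nk\alpha^2/\sigma^2\le\varepsilon k\log p$, and their squared separations are at least $k\alpha^2/2$. Hence every class in Theorems 2 and 3 has

$$\mathcal R_n\ge C^{-1}\sigma^2\min(1,k\log p/n). \tag{11}$$

**The graph term.** We tie together the predictors in each block, so that the block behaves like a single node. A similar device for contracting edges appears in Kelner et al. (2021).

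**Lemma 2.** *Let $\mathcal B$ consist of at most $r$ disjoint node sets with union $S$, where $|\partial S|\ge32$. For each $B$, let $q_B$ be a positive definite quadratic form in $(x_i)_{i\in B}$ whose cross terms lie on edges of $G$. Suppose that*

$$q_B(1_B)=1,\qquad x_i^2\le Lq_B(x)\quad\text{for all }i\in B.$$

*Let $\Omega_0$ be the matrix of the form $\sum_Bq_B(x)+\sum_{j\notin S}x_j^2$. Consider the models satisfying (C1), (C2) and (3), with $c=\sigma1_S$ and $\frac12\Omega_0\preceq\Omega\preceq\frac32\Omega_0$. Over these models,*

$$\mathcal R_n\ge C_L^{-1}\sigma^2\min(1,|\partial S|/n),$$

*where $C_L$ depends only on $L$.*

*Proof.* Put $J=\partial S$, and choose a neighbor $i(j)\in S$ for each $j\in J$. Let $\alpha^2=\varepsilon/\max(n,|J|)$, where $\varepsilon$ may depend on $L$. For $\theta\in\{0,\alpha\}^J$, define

$$x^T\Omega_\theta x=x^T\Omega_0x-2\sum_{j\in J}\theta_jx_jx_{i(j)}.$$

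The absolute value of the last term is at most

$$2\|\theta\|_2\|x_J\|_2\Big\{L\sum_Bq_B(x)\Big\}^{1/2}\le\sqrt{L\varepsilon}\;x^T\Omega_0x.$$

Thus $\frac12\Omega_0\preceq\Omega_\theta\preceq\frac32\Omega_0$ when $\varepsilon\le1/(4L)$, and (C2) holds.

With $c=\sigma1_S$, the inner product of $V^B$ and $V^{B'}$ is $\sigma^21_B^T\Omega_\theta1_{B'}$. It equals $\sigma^2$ if $B=B'$ and zero otherwise, so (3) holds. The coefficient vectors $\beta_\theta=\Omega_\theta c$ satisfy

$$\beta_\theta-\beta_{\theta'}=-\sigma(\theta-\theta')\in\mathbb R^J.$$

The matrix $\Sigma_0=\Omega_0^{-1}$ is block diagonal and equals the identity outside $S$. For $i\in S$, we have $(\Sigma_0)_{ii}=\max_{x\neq0} x_i^2/x^T\Omega_0x\le L$. Since both precision matrices are comparable to $\Omega_0$, the KL divergence between the laws of one predictor vector is at most

$$C\|\Sigma_0^{1/2}(\Omega_\theta-\Omega_{\theta'})\Sigma_0^{1/2}\|_F^2=2C\sum_{j\in J}(\theta_j-\theta_j')^2(\Sigma_0)_{i(j)i(j)}\le2CL\|\theta-\theta'\|_2^2.$$

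The response adds at most $\|\theta-\theta'\|_2^2$, because $\Omega_\theta^{-1}\preceq2\Sigma_0$. For $n$ observations, the divergence is therefore at most $C(L+1)\varepsilon|J|$.

Restrict $\theta$ to a Varshamov–Gilbert set. The squared separations in the norm $\|\cdot\|_{\Sigma_0}$ are at least $\sigma^2\alpha^2|J|/8$. Under every model, the loss is at least $\frac23$ of the squared error in this norm. Fano's inequality completes the proof. ∎

When $|\partial S|<32$, the bound of Lemma 2 for our classes already follows from (11). We may therefore ignore that restriction below.

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\bar c=c$.

For the lower bound, let $\mathcal B$ attain the maximum defining $\nu$. Choose a spanning tree $T_B$ of each block, and put

$$q_B(x)=|B|\sum_{\{i,i'\}\in T_B}(x_i-x_{i'})^2+\frac1{|B|}\sum_{i\in B}x_i^2.$$

Then $q_B(1_B)=1$. Follow the tree path from $i$ to a node where $|x_{i'}|$ is smallest. The Cauchy–Schwarz inequality gives $x_i^2\le2q_B(x)$. Since $\nu\le k+|\partial S|$, Lemma 2 and (11) give the claim. ∎

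**Proof of Theorem 3.** Both upper bounds follow from the inclusion $\mathcal P_\kappa(G;k,r)\subseteq\mathcal P(G;k,1,\lceil\kappa r\rceil)$. For (b), we also use $\nu(k,1,r')\le(d+1)\min(k,r')$.

The preceding construction with $\ell=1$ has $\Omega_0=I$, so its condition numbers are at most $3$. This gives the lower bound in (a). Splitting a family into groups of $r$ blocks shows that $\nu(k,1,\lceil\kappa r\rceil)\le\lceil\kappa\rceil\nu(k,1,r)$, which completes (a).

For the lower bound in (b), first suppose that $\min(k,\kappa/21)\ge4$. Let $m$ be the largest even integer not exceeding this minimum. There is a cubic graph on $m$ nodes whose Laplacian spectral gap is at least a universal constant $\lambda>0$. For large $m$ this follows from Friedman (2008), and for the finitely many other values any connected cubic graph will do.

Take $\min(r,\lfloor k/m\rfloor)$ copies of this graph as blocks. Attach $d-3$ private leaves to each of their nodes, and leave the remaining nodes isolated. Put

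$$q_B(x)=\sum_{\{i,i'\}\text{ an edge within }B}(x_i-x_{i'})^2+\frac1m\sum_{i\in B}x_i^2.$$

If $\bar x$ is the mean of $x$ over $B$, then

$$x_i^2\le2\bar x^2+2\sum_{i'\in B}(x_{i'}-\bar x)^2\le(2+2/\lambda)q_B(x).$$

The eigenvalues of $\Omega_0$ lie in $[1/m,7]$, so all models in Lemma 2 have condition number at most $21m\le\kappa$. Moreover, $|\partial S|\asymp d\min(k,\kappa r)$. Lemma 2 and (11) give the claim.

If $\min(k,\kappa/21)<4$, then $\min(k,\kappa r)\asymp\min(k,r)$. In this case, use $\min(k,r)$ disjoint stars with $d$ leaves each, and take their centers as singleton blocks. ∎

**Proof of Proposition 2.** For (a), take a Varshamov–Gilbert subset of $\{-\alpha,\alpha\}^J$ with $\alpha^2=\varepsilon\sigma^2/\max(n,|J|)$. The divergences are at most $2\varepsilon|J|$, and the squared separations are at least $\alpha^2|J|/2$. Fano's inequality applies.

For (b), SRIG is the group Lasso on the cliques (Yu and Liu (2016, Proposition 2)). Its minimum norm solution is equivariant under orthogonal transformations within cliques. When $\Sigma=I$, the law of its loss therefore depends on $\beta^0$ only through the norms of $\beta^0$ on the cliques.

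Apply the construction in (a) with $J$ a union of $k$ cliques. The resulting lower bound also holds for the vector that has a single nonzero entry $\alpha\sqrt{d+1}$ in each of these cliques. That model belongs to $\mathcal P(G;k,1,1)$. ∎

### S.5 Proof of Theorem 4

Let $S$ be the support of $c$. Order its components $B_1,\ldots,B_h$ so that $\|V^{B_i}\|_\Sigma^2/|B_i|$ is nonincreasing. For $0\le j\le h$, put

$$\mathcal B_j=\{B_1,\ldots,B_j\},\qquad \beta^{(j)}=\sum_{i\le j}V^{B_i},\qquad R_j=\sum_{i>j}\|V^{B_i}\|_\Sigma^2,\qquad s_j^2=\max(\sigma^2,R_j).$$

By orthogonality, $R_j=\|\beta^0-\beta^{(j)}\|_\Sigma^2$. Let $j_*$ be the first index with $R_j<C_1\sigma^2k\log p/n$, where $C_1$ is a large constant chosen below. All these objects are nonrandom. We show that the algorithm visits $\mathcal B_{j_*}$.

*Step 1: the intermediate fits.* For $t=0,1,\ldots$, let $j_t$ be the first index with $R_j\le2^t\sigma^2$. Proposition 1 applies to each $\beta^{(j)}$ with the family $\mathcal B_j$. By Markov's inequality,

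$$\mathrm{dist}^2\big(\beta^{(j_t)},\mathcal M_r(\mathcal B_{j_t})\big)\le2^t\sigma^2\quad\text{for all }t,$$

except with probability $\sum_tC2^{-t}\nu/n\le0.01$.

Given $j$, take the least $t$ with $R_j\le2^t\sigma^2$. Then $j_t\le j$ and $2^t\sigma^2\le2s_j^2$. Since $\mathcal M_r(\mathcal B_{j_t})\subseteq\mathcal M_r(\mathcal B_j)$, we obtain $\mathrm{dist}^2(\beta^0,\mathcal M_r(\mathcal B_j))\le8s_j^2$.

Let $\tilde\beta_j$ be the fit over $\mathcal M_r(\mathcal B_j)$ on the second part, defined whether or not $\mathcal B_j$ is visited. Apply Lemma 1 with $t=\log(600k)$ and take a union bound over $j$. With further failure probability at most $0.01$,

$$\|\tilde\beta_j-\beta^0\|_\Sigma^2\le Cs_j^2\quad\text{for all }j. \tag{12}$$

We now condition on the first two parts and assume (12).

*Step 2: scores of sets away from the signal.* Let $A$ be connected with $|A|=m\le k$. Then $|\mathcal N_A|\le\nu\le n/2$.

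By (C2), $X_A$ is a linear function of $X_{\partial A}$ plus a matrix with i.i.d. $N(0,\Omega_{AA}^{-1})$ rows that is independent of $(X_{A^c},\epsilon)$. Given $(X_{A^c},\epsilon)$, the range of $H_A$ is therefore a uniformly random $m$-dimensional subspace of a space of dimension at least $n/2$. If $v$ is fixed and vanishes on $A$, concentration on the sphere gives

$$\|H_A(Xv+\epsilon)\|_2^2\le C\,\frac{m\log p}{n}\,\|Xv+\epsilon\|_2^2 \tag{13}$$

with probability at least $1-2p^{-3m}$.

For each $j<j_*$, we use (13) in two ways.

- Take $v=\beta^0-\tilde\beta_j$ and any $A$ disjoint from $\mathcal N_S$. This is allowed because $v\in\mathbb R^{\mathcal N_S}$.
- Take $v=\beta^0-\tilde\beta_j-V^{B_{j+1}}$ and $A=B_{j+1}$. This is allowed because $v$ is supported on the neighborhoods of the other components, which do not meet $B_{j+1}$.

By (12), in both cases $\|v\|_\Sigma^2\le Cs_j^2$. Hence $\|Xv+\epsilon\|_2^2\le Cns_j^2$ except with probability $e^{-n/C}$. There are at most $p^m$ sets of size $m$ and at most $k$ values of $j$. With probability at least $0.99$, all the left sides of (13) just considered are therefore at most $C_2s_j^2m\log p$. The constant $C_2$ does not depend on $C_1$.

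*Step 3: the score of the next component.* Fix $j<j_*$, and let $B=B_{j+1}$ and $m=|B|$. By (2), $H_BXV^B$ is the residual from regressing $XV^B$ on $X_{\partial B}$, and $XV^B$ is independent of $X_{\partial B}$. Its squared norm is thus distributed as $\|V^B\|_\Sigma^2\chi^2_{n-|\partial B|}$. With probability at least $0.99$, it is at least $n\|V^B\|_\Sigma^2/4$ for all $j<j_*$ simultaneously.

The ordering gives $\|V^B\|_\Sigma^2\ge mR_j/k$. Since $j<j_*$, and since we may assume $n\ge C_1k\log p$,

$$n\|V^B\|_\Sigma^2\ge C_1s_j^2m\log p.$$

Take $C_1>16C_2$. By the triangle inequality, the score of $B$ at $\mathcal B_j$ is at least

$$\big(\tfrac12\sqrt{C_1}-\sqrt{C_2}\big)s_j\sqrt{m\log p}>\sqrt{C_2}\,s_j\sqrt{m\log p}.$$

So among the sets of size $m$, only those meeting $\mathcal N_S$ can score as high as $B$. There are at most $k(d+1)d^{2m-2}\le kd^{2m}$ of them, including $B$. Hence a visit to $\mathcal B_j$ leads to a visit to $\mathcal B_{j+1}$. By induction, $\mathcal B_{j_*}$ is visited.

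*Step 4: the final fit.* By Proposition 1, Markov's inequality and the definition of $j_*$, with probability at least $0.99$,

$$\mathrm{dist}^2\big(\beta^0,\mathcal M_r(\mathcal B_{j_*})\big)\le C\sigma^2D/n.$$

The visited families give at most $(2ep)^k$ subspaces, each of dimension at most $k+\nu$. They are independent of the fourth part. Lemma 1 with $t=5$ completes the proof, and the total failure probability is below $0.1$. ∎

### S.6 Proof of Theorem 5

*The graph.* Take nodes $(i,j)$ for $1\le i,j\le q$. Join $(i,j)$ to $(i,j+1)$ for $j<q$, and join $(i,j)$ to $(j,i)$ for $i\ne j$. Add a complete binary tree of depth $h$ with root $o$ and leaves $v_1,\ldots,v_q$, and join $v_i$ to $(i,i)$. This graph $G_q$ has $p=q^2+2q-1$ nodes and degrees at most three.

*The simulated data.* Let $\eta=1/(C_3nq^4K^2)$ for a large integer $C_3$, and let $\gamma=\eta^{h+1}$. From each observation $(w,y)$ of (5), construct a predictor vector $x$ as follows.

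- The tree coordinates are independent $N(0,1)$.
- The diagonal coordinates are $x_{ii}=w_i$.
- The increments $x_{i,j+1}-x_{ij}$ are independent $N(0,\eta^2)$.

Use $x_o+\gamma y$ as the response. Given $x$, it is $N(x^T\beta^0,\gamma^2)$, where

$$\beta^0=e_o+\gamma\sum_ib_ie_{(i,i)}.$$

With $\Theta=\Gamma^{-1}$, the precision matrix $\Omega_0$ of $x$ is given by

$$x^T\Omega_0x=\sum_{v\text{ in the tree}}x_v^2+\eta^{-2}\sum_{i}\sum_{j<q}(x_{i,j+1}-x_{ij})^2+\sum_{i,j}\Theta_{ij}x_{ii}x_{jj}.$$

*A nearby model in the class.* Let $S$ consist of the root and the tree paths from the root to the leaves $v_i$ with $b_i\ne0$. Then $|S|\le k$. Let $A_S$ be the adjacency matrix of this subtree, and define

$$c=(I-\eta A_S)^{-1}e_o\in\mathbb R^S.$$

The Neumann series shows that $c_o\le2$, and that $c_{v_i}\ge\eta^h$ whenever $b_i\ne0$.

Obtain $\Omega$ from $\Omega_0$ by replacing $\sum\Theta_{ij}x_{ii}x_{jj}$ with $\sum\Theta_{ij}x_{ij}x_{ji}$ and adding

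$$-\eta\,x_S^TA_Sx_S+2\sum_{i:\,b_i\ne0}\frac{\gamma b_i}{c_{v_i}}\,x_{v_i}x_{ii}.$$

Every cross term now lies on an edge of $G_q$, and direct multiplication gives $\Omega c=\beta^0$. Also $c^T\Omega c=c_o\le2$.

If $x^T\Omega_0x\le1$, then the tree coordinates have Euclidean norm at most one, $|x_{ii}|\le\sqrt K$, and $|x_{ij}-x_{ii}|\le\eta\sqrt q$. Since $|\gamma b_i/c_{v_i}|\le\eta K$, it follows that

$$|x^T(\Omega-\Omega_0)x|\le C\eta q^3K^2\,x^T\Omega_0x\quad\text{for all }x.$$

For large $C_3$, the matrix $\Omega$ is therefore positive definite, and $\Sigma=\Omega^{-1}$ satisfies $\Omega_0^{-1}\preceq2\Sigma$. The model $(\Omega,\beta^0)$ with $\sigma=\gamma$ belongs to $\mathcal P(G_q;k,k,r)$ for $r=2\gamma^{-2}$.

This model and the simulated one have the same conditional law for the response. Their KL divergence for $n$ observations is thus at most $Cnp(\eta q^3K^2)^2$. By Pinsker's inequality, their total variation distance is at most $0.1$ when $C_3$ is large.

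*The estimator.* Run the given estimator on the simulated data. Here $D\le k\log p+4k\le Cs\log^2q$. With probability at least $0.8$,

$$\|\hat\beta-\beta^0\|_\Sigma^2\le C\gamma^2s\log^2q/n.$$

Put $\hat b_i=\gamma^{-1}\sum_j\hat\beta_{(i,j)}$. For a fresh simulated pair $(w,x)$, with $\hat\beta$ held fixed,

$$E\{x^T(\hat\beta-\beta^0)\mid w\}=\gamma\,w^T(\hat b-b).$$

By Jensen's inequality,

$$\gamma^2\|\hat b-b\|_\Gamma^2\le\|\hat\beta-\beta^0\|_{\Omega_0^{-1}}^2\le2\|\hat\beta-\beta^0\|_\Sigma^2,$$

which proves the theorem. ∎
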